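# One Interface at a Time: A Chain-Rule Proof of Recursive Predictive Closure

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive computation compresses each intermediate state before passing it on, and each compression may discard information about the final target. Wang et al. (2026) showed that locally sufficient compressions are jointly sufficient for that target, and that the sum of the local predictive deficiencies controls the error at the root. Both of their proofs factorize a conditional law over the whole computation tree. We prove both statements without this factorization. We follow the computation in the order in which it runs and show, by the chain rule alone, that each interface raises the accumulated information loss by at most its own deficiency. The proof covers arbitrary standard Borel spaces, allows infinite information, and gives the same constant.

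## 1 Introduction

Tree-structured networks and recurrent memories work by summarizing a state and handing the summary to the next stage. The quality of a summary is easiest to judge locally, but its purpose is to support a prediction made many stages later. Wang et al. (2026) connect the two. Their main theorem, *recursive predictive closure*, says that summaries sufficient for two adjacent events are jointly sufficient for the root target. Its quantitative form, *root predictive stability*, bounds the change in the root prediction when local sufficiency is only approximate.

They give two proofs. The first builds reconstruction kernels by induction over subtrees. The second is shorter and yields both statements. It conditions on all compressed states, shows that the uncompressed states then have a product law given the events, and compares this law with a reference product. In each proof, most of the work arises because a state is conditioned on summaries computed *after* it.

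**Accumulated Predictive Deficiency.** We instead stop the computation after $k$ interfaces and measure the information lost so far. In passing from $k-1$ to $k$, only one new state appears, and the model specifies its law given the past. Observing that state cannot increase the earlier loss, and compressing it costs at most its local deficiency. Summing over $k$ proves the theorem.

This note makes two contributions. *(1) Proof.* A single one-step inequality gives closure and stability at full strength. *(2) Assumptions.* The same calculation shows that the Markov assumption on the events is unnecessary, and that violations of the other two assumptions enter the bound additively. The complete proof is in Appendices C.1 and C.2.

## 2 Preliminaries and Problem Formulation

### 2.1 Recursive Compression Setup

**Recursive setting.** We use the model of Wang et al. (2026). Take a finite tree with root $\rho$. Number its other nodes, called interfaces, as $1,\dots,n$ so that children precede their parents. Interface $k$ has a state $U_k$ and a summary $Z_k=\gamma_k(U_k)$. Here $\gamma_k$ is a fixed measurable map $\Gamma$ if $k$ is *compressed*, and the identity otherwise. Let $R_k$ be the tuple of summaries of the children of $k$, which is empty at a leaf. Write $U_{\le k}=(U_1,\dots,U_k)$, $U_{<k}=U_{\le k-1}$ and $U=U_{\le n}$, and likewise for $Z$.

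**Predictive task.** Every node $v$ carries an event $Y_v$, and $Y$ denotes the tuple of all events. The target is $Y_\rho$. The adjacent pair at interface $k$ is $S_k=(Y_k,Y_{\operatorname{pa}(k)})$, and $C$ is the retained context. All variables take values in standard Borel spaces.

**Information measures.** Conditional mutual information, in nats, is

$$
I(A;B\mid W)=\mathbb E\,\mathrm{KL}\big(\mathcal L(A\mid B,W)\,\|\,\mathcal L(A\mid W)\big)\in[0,\infty].
\tag{1}
$$

We use its basic properties on general spaces (Wyner, 1978; Dębowski, 2009). It is symmetric in $A$ and $B$, depends only on the $\sigma$-fields generated by its arguments, and vanishes exactly when $A$ and $B$ are independent given $W$. It also satisfies the chain rule in $[0,\infty]$:

$$
I(A;B,N\mid W)=I(A;N\mid W)+I(A;B\mid N,W).
\tag{2}
$$

The only other tools are Jensen's inequality and Pinsker's inequality $\operatorname{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$, where $\operatorname{TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

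**Definition 2.1 (Local Predictive Deficiency; Wang et al., 2026).** The deficiency of interface $k$ is

$$
\delta_k:=I(S_k;U_k\mid Z_k,C).
$$

### 2.2 Predictive Closure under Recursive Structure

The model has three assumptions.

*(M1) Markov events.* Given $C=c$, the events have law

$$
P(dy\mid c)=\Pi_\rho(dy_\rho\mid c)\prod_{k=1}^n Q_k(dy_k\mid y_{\operatorname{pa}(k)},c).
$$

*(M2) Recursive aggregation.* Each state is drawn from a kernel that reads only the adjacent pair, the children's summaries and the context. That is, the joint law is the child-before-parent composition

$$
P(dy,du\mid c)=P(dy\mid c)\prod_{k=1}^n K_k(du_k\mid s_k,r_k,c),\qquad z_k=\gamma_k(u_k).
\tag{3}
$$

The event kernels read no state, so they may be written first.

*(M3) Screening.* Every compressed interface satisfies $I(S_k;R_k\mid U_k,C)=0$.

**Proposition 1 (Recursive Predictive Closure; Wang et al., 2026, Proposition 1).** *Under (M1)–(M3), if $\delta_k=0$ for every $k$, then $I(Y_\rho;U\mid Z,C)=0$.*

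Thus local sufficiency makes the summaries as informative about the root target as the full states. Appendix C.2 derives this from the inequality of the next section.

## 3 Accumulating Predictive Deficiency

### 3.1 One-Step Growth

**Definition 3.1 (Accumulated Predictive Deficiency).** Set $D_0:=0$ and

$$
D_k:=I(Y;U_{\le k}\mid Z_{\le k},C),\qquad 1\le k\le n.
$$

This is the information about all events that is lost when the first $k$ states are replaced by their summaries.

**Proposition 2 (One-Step Growth).** *Under (M2) and (M3), for $1\le k\le n$,*

$$
D_k\le D_{k-1}+\delta_k .
$$

The chain rule splits $D_k$ into an inherited loss and a new loss. The inherited loss is at most $D_{k-1}$, because the new state sees earlier states only through their summaries. The new loss is at most $\delta_k$, because the new state sees the events only through $S_k$ and screens $S_k$ from $R_k$. Appendix C.1 carries out this calculation.

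### 3.2 Consequences and Predictive Guarantees

Summing the one-step inequality gives the quantitative theorem.

**Proposition 3 (Root Predictive Stability; Wang et al., 2026, Proposition 3).** *Under (M2) and (M3), and hence under (M1)–(M3),*

$$
I(Y_\rho;U\mid Z,C)\le\sum_{k=1}^n\delta_k
\tag{4}
$$

*and*

$$
\mathbb E\Big[\operatorname{TV}\big(\mathcal L(Y_\rho\mid U,C),\,\mathcal L(Y_\rho\mid Z,C)\big)\Big]\le\Big\{\frac12\sum_{k=1}^n\delta_k\Big\}^{1/2}.
\tag{5}
$$

The proof appears in Appendix C.2.

**Beyond exact assumptions.** The assumptions serve only to make certain remainders vanish. To measure the failure of (M2), put

$$
\mu_k:=I(U_k;Y,U_{<k}\mid S_k,R_k,C).
$$

To measure the failure of (M3), put $\nu_k:=I(S_k;R_k\mid U_k,C)$ at compressed interfaces and $\nu_k:=0$ at the others.

**Corollary 1 (Stability without Structural Assumptions).** *For every joint law of $(Y,U,C)$, inequalities (4) and (5) hold with $\delta_k+\mu_k+\nu_k$ in place of $\delta_k$.*

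## 4 Comparison and Examples

**Comparison with the earlier proofs.** The shortest earlier proof that we know is that of Wang et al. (2026, Appendix F.5). It has five stages:

1. Disintegrate the local kernels and the joint law to show that $\mathcal L(U\mid Y,Z,C)$ is a product.
2. Construct a second product kernel as a reference.
3. Set aside the infinite case, then evaluate the relative entropy between the two products in two ways, by additivity and by splitting a log-density ratio.
4. Use (M3) to remove $R_k$ from the conditioning.
5. Apply the inequalities of Pinsker and Jensen.

We keep the two short final stages, and the idea of working with the whole tuple $Y$. The first three stages are replaced by the chain-rule lines (6)–(9) below. No posterior law is computed and no auxiliary measure is built. Nothing is subtracted, so infinite values need no separate treatment. The five-step kernel induction of their Appendix F.1 is not needed either.

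**The role of each term.** Let $\xi,\eta$ be independent fair bits. Take two interfaces with $\operatorname{pa}(2)=\rho$. Let $Y_\rho=\xi$, and let $C,Y_1,Y_2,Z_2$ be constant. Leave interface 1 uncompressed, with $U_1=Z_1=\eta$. In each row below, $\delta_1=\mu_1=\nu_1=0$.

| $\operatorname{pa}(1)$ | $U_2$ | $\delta_2$ | $\mu_2$ | $\nu_2$ |
|---|---|---|---|---|
| $2$ | $\xi$ | $\log 2$ | $0$ | $0$ |
| $\rho$ | $\xi\oplus\eta$ | $0$ | $\log 2$ | $0$ |
| $2$ | $\xi\oplus\eta$ | $0$ | $0$ | $\log 2$ |

In all three cases $U$ determines $\xi$ while $Z$ is independent of it, so $I(Y_\rho;U\mid Z,C)=\log2$. Hence none of the three coefficients in the information bound of Corollary 1 can be lowered. The last two rows also show that closure fails if either (M2) or (M3) is dropped.

## 5 Conclusion

Recursive predictive closure and root predictive stability both follow from $D_k\le D_{k-1}+\delta_k$. This inequality concerns one interface and its past, and its proof needs only the chain rule and the nonnegativity of information.

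**Limitations.** The results concern population deficiencies for a fixed compressor. We do not revisit the estimators, training procedure or experiments of Wang et al. (2026).

# Appendix

## A AI Use Statement

An AI system produced the argument and the text of this note. The proofs have not been machine-checked.

## B Related Work

The model and Propositions 1 and 3 are due to Wang et al. (2026), which is the closest earlier work. The intermediate quantity $I(S_k;U_k\mid Z_k,R_k,C)$, the screening step (10) and the passage to total variation all come from their paper. They assume (M1) throughout, although their second proof could also be run without it.

Passing from local to global sufficiency is an older theme. For conditionally independent observations, locally sufficient statistics are known to be jointly sufficient. Xu et al. (2013) review this fact and extend it through a hidden variable, whose role is played here by $Y$. Blocker and Meng (2013) study related conditions for distributed preprocessing. Yu et al. (2026) give conditions under which a message sufficient for the next target in a chain remains sufficient for later ones.

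The techniques are classical. Step 1 below is the information form of the weak union rule for conditional independence (Dawid, 1979). Inequality (8) is the usual corollary of data processing (Cover and Thomas, 2006, Section 2.8). Induction along an ordering of the nodes is standard for directed graphical models (Lauritzen et al., 1990). Kenig (2021) uses such an induction, for finite-valued variables, to bound the violation of any d-separation statement by the summed violations of the network's defining independences. Corollary 1 is a bound of that kind. We do not invoke her theorem or d-separation. The contribution here is the observation that tracking $D_k$ reduces the theorem of Wang et al. to a direct one-step calculation.

## C Theoretical Results and Proofs

### C.1 Proof of One-Step Growth

*Proof of Proposition 2.* Every information term in this proof is also conditioned on $C$, which we omit from the notation. We use throughout that $Z_j$ is a function of $U_j$, that $S_k$ is part of $Y$, and that $R_k$ is part of $Z_{<k}$.

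**Step 1: Recursive aggregation makes two remainders vanish.** Put

$$
a_k:=I(U_k;U_{<k}\mid Y,Z_{<k}),\qquad b_k:=I(U_k;Y,Z_{<k}\mid S_k,R_k,Z_k).
$$

Apply the chain rule to $\mu_k$, splitting off first $(Y,Z_{<k})$ and then $Z_k$:

$$
\mu_k=a_k+I(U_k;Y,Z_{<k}\mid S_k,R_k)\ \ge\ a_k+b_k .
\tag{6}
$$

By (3), the law of $U_k$ given $(Y,U_{<k},C)$ is $K_k(\cdot\mid S_k,R_k,C)$. Hence $\mu_k=0$, and so $a_k=b_k=0$.

**Step 2: Bound the inherited loss and the new loss.** The chain rule gives

$$
D_k=I(Y;U_{<k}\mid Z_{<k},U_k)+I(Y;U_k\mid Z_{\le k}).
\tag{7}
$$

By (2), moving a variable from the conditioning into an argument cannot decrease information: $I(A;B\mid N,W)\le I(A;B,N\mid W)$. We make this move with $N=U_k$, $Z_{<k}$ and $R_k$ in turn, and each time expand the result by (2):

$$
I(Y;U_{<k}\mid Z_{<k},U_k)\ \le\ I(Y,U_k;U_{<k}\mid Z_{<k})\ =\ D_{k-1}+a_k,
\tag{8}
$$

$$
I(Y;U_k\mid Z_{\le k})\ \le\ I(Y,Z_{<k};U_k\mid Z_k,R_k)\ =\ I(S_k;U_k\mid Z_k,R_k)+b_k,
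\tag{9}
$$

$$
I(S_k;U_k\mid Z_k,R_k)\ \le\ I(S_k;U_k,R_k\mid Z_k)\ =\ \delta_k+I(S_k;R_k\mid U_k).
\tag{10}
$$

If $k$ is compressed, the last term of (10) is zero by (M3). Otherwise $Z_k=U_k$, and the left side of (10) is zero. In both cases that left side is at most $\delta_k$. Substituting into (7) gives $D_k\le D_{k-1}+\delta_k$. ∎

### C.2 Proof of Recursive Closure and Root Stability

*Proof of Propositions 1 and 3.* Since $Y_\rho$ is part of $Y$, the chain rule and Proposition 2 give

$$
I(Y_\rho;U\mid Z,C)\le D_n\le\sum_{k=1}^n\delta_k .
$$

This is (4). Proposition 1 is the case in which every $\delta_k$ vanishes.

Since $Z$ is a function of $U$, definition (1) shows that

$$
X:=\mathrm{KL}\big(\mathcal L(Y_\rho\mid U,C)\,\|\,\mathcal L(Y_\rho\mid Z,C)\big)
$$

has expectation $I(Y_\rho;U\mid Z,C)$. By the inequalities of Pinsker and Jensen, the left side of (5) is at most $\mathbb E\sqrt{X/2}\le\sqrt{\mathbb E X/2}$. Now (4) gives (5). ∎

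### C.3 Proof of Stability without Structural Assumptions

*Proof of Corollary 1.* Lines (6)–(10) hold for every joint law, and the left side of (10) is always at most $\delta_k+\nu_k$. Therefore

$$
D_k\le D_{k-1}+a_k+b_k+\delta_k+\nu_k\le D_{k-1}+\delta_k+\mu_k+\nu_k .
$$

The argument of Appendix C.2 now applies with $\delta_k+\mu_k+\nu_k$ in place of $\delta_k$. ∎
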